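\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amsthm}
\usepackage{paralist}
\usepackage{fullpage}

\newtheorem{Def}{Definition}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Le}[Def]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}[Def]{Remark}

\begin{document}
\title[Bifix monotonicity by one double count]{One double count shows that the chance of finding a pattern in uniform random data is monotone in the bifix indicator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take two patterns of equal length such that the bifix lengths of the first form a proper subset of those of the second. Schreiber showed that in a uniformly random word the two are equally likely to occur below a certain word length, and that the first is strictly more likely from that length on. We prove this for every alphabet size $L\geq 2$ by counting the solutions of one word equation in two ways, and we correct an index slip in the printed threshold. The proof uses no recursion, induction, Markov chain or generating function.
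\end{abstract}
\maketitle

\section{Problem statement}

\begin{Def}[Bifix indicators]
All words are over $\{0,\dots,L-1\}$ with $L\geq 2$, and $|x|$ is the length of $x$. For a pattern $b=b_1\dots b_n$ with $n\geq 2$ and for $1\leq i\leq n$, put $h_i=1$ if the first $i$ letters and the last $i$ letters of $b$ form the same word, and $h_i=0$ if not. Thus $h_n=1$. We call $h=(h_1,\dots,h_{n-1})$ the bifix indicator of $b$.
\end{Def}

Indicators are compared entry by entry, and $h<h'$ stands for $h\leq h'$ with $h\neq h'$.

\begin{Def}[Probability $P_k$]
A word contains $b$ if $b$ occurs in it in consecutive positions. For $k\geq 0$, we write $P_k$ for the probability that a word drawn uniformly from the $L^k$ words of length $k$ contains $b$.
\end{Def}

We give a short proof of the main theorem of Schreiber \cite{Sch}.

\begin{Th}
\label{main}
Let the patterns $b$ and $b'$ both have length $n$, with bifix indicators $h,h'$ and probabilities $P_k,P'_k$.
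\begin{enumerate}[a)]
\item If $h=h'$, then $P_k=P'_k$ for all $k\geq 0$.
\item If $h<h'$, then $P_k=P'_k$ for $0\leq k<k_0$ and $P_k>P'_k$ for $k\geq k_0$, where
\[
k_0:=n+\min\{\,n-i \mid 1\leq i\leq n-1,\ h_i=0,\ h'_i=1\,\}.
\]
\end{enumerate}
\end{Th}

The statement printed in \cite{Sch} takes the minimum of $i$ instead of $n-i$, and in that form it is false. For $L=2$, $b=100$ and $b'=101$ it would give $k_0=4$, although $P_4=P'_4=\frac14$. The value above is the one that Schreiber's comparison of Markov chains actually yields. The slip occurs when the indices are translated back in the last step of his proof.

Nielsen \cite{Nie} computed the expected waiting time for $b$ in 1973, and his formula is increasing in $h$. For words of finite length, Guibas and Odlyzko \cite[Section 7]{GO} showed in 1981 that $P_k\geq P'_k$ under the weaker hypothesis $\sum h_iL^i<\sum h'_iL^i$; we quote this from \cite[Proposition 2.2]{CMRW}. Eriksson \cite{Eri} conjectured in 1997 that this inequality remains strict once it has become strict. Cakir, Chryssaphinou and M{\aa}nsson \cite{CCM} confirmed this for $L\geq 3$, and M{\aa}nsson \cite{Man} for all $L\geq2$. The threshold $k_0$ is known from that work, and it appears again in Litt's game \cite{Las}. We treat only the entrywise order of Theorem \ref{main}.

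Schreiber's proof of 2012 derives a recursion for $P_k$, builds a Markov chain that obeys it, and compares two such chains by several inductions. The shortest alternative we know starts from the generating functions of \cite{GO}. Put $c=\sum_{i=1}^n h_iz^{n-i}$ and $D=z^n+(1-Lz)c$. Two counting arguments, one appending a letter and one appending $b$ to a word that avoids $b$, give two linear equations. Solving them gives the series $c/D$ for the words that avoid $b$ and $z^n/D$ for the words in which $b$ occurs only at the end. One then compares coefficients in
\[
\frac{c'}{D'}-\frac cD=\frac{c'-c}{z^n}\cdot\frac{z^n}{D}\cdot\frac{z^n}{D'}.
\]
The outcome is equation \eqref{difference} below, so we do not claim that equation as new.

Our contribution is to obtain it from a single count, with no equations to solve. We borrow from \cite{GO} the device of appending a pattern, but we append the \emph{other} pattern $b'$, and we append it to the words that \emph{contain} $b$. The resulting formula for $P_k$ is symmetric in $b$ and $b'$ except for the coefficients $h'_i$, and the theorem can be read off from it. None of the cited results is used.

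\section{A counting formula for the probabilities}

\begin{Def}[Blocks]
A $b$-block is a word that ends in $b$ and has no other occurrence of $b$. Let $N_m$ be the number of pairs $(u,u')$ of a $b$-block $u$ and a $b'$-block $u'$ with $|u|+|u'|=m$.
\end{Def}

A word containing $b$ has exactly one prefix that is a $b$-block, found by cutting after the first occurrence of $b$. Moreover,
\begin{equation}
\label{positive}
N_m>0 \quad\text{if and only if}\quad m\geq 2n.
\end{equation}
Indeed, every block has length at least $n$. For $m\geq 2n$ we can take $u=a^{m-2n}b$ and $u'=b'$ with a letter $a\neq b_1$, since no occurrence of $b$ starts with $a$.

\begin{Le}
\label{count}
For any two patterns $b,b'$ of length $n$ and any $k\geq 0$,
\[
L^kP_k=\sum_{m=0}^{k}L^{k-m}N_m+\sum_{i=1}^{n}h'_i\,N_{k+i}.
\]
\end{Le}

\begin{proof}
We count the solutions $(d,u,u',r)$ of
\[
d\,b'=u\,u'\,r,
\]
where $|d|=k$, $u$ is a $b$-block, $u'$ is a $b'$-block, and $r$ is any word, possibly empty.

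First fix $d$. In a solution, $|u'|\geq n$ forces $|u|\leq k$, so $d$ contains $b$. Conversely, if $d$ contains $b$, there is exactly one solution: cut $db'$ after its first $b$ to get $u$, and cut the remaining word, which still ends in $b'$, after its first $b'$ to get $u'$. Hence there are $L^kP_k$ solutions.

Now fix $(u,u')$ instead, of total length $m\leq k+n$. We have to count the $d$ for which $db'$ begins with $uu'$. If $m\leq k$, these are the $L^{k-m}$ words of length $k$ that begin with $uu'$. If $m=k+i$ with $1\leq i\leq n$, the only candidate for $d$ consists of the first $k$ letters of $uu'$. It works exactly when the last $i$ letters of $uu'$, which are the last $i$ letters of $b'$, equal the first $i$ letters of $b'$. So such a pair gives $h'_i$ solutions. Summing over all pairs gives the right-hand side.
\end{proof}

\section{Exchanging the two patterns}

\begin{proof}[Proof of Theorem \ref{main}]
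By definition, $N_m$ does not change when $b$ and $b'$ are exchanged. Apply Lemma \ref{count} to $(b,b')$ and to $(b',b)$ and subtract. As $h_n=h'_n$, this leaves
\begin{equation}
\label{difference}
L^k(P_k-P'_k)=\sum_{i=1}^{n-1}(h'_i-h_i)\,N_{k+i}.
\end{equation}
If $h=h'$, the sum vanishes. If $h<h'$, no term is negative, and by \eqref{positive} the $i$-th term is positive exactly when $h_i=0$, $h'_i=1$ and $k\geq 2n-i$. Such a term exists if and only if $k\geq k_0$.
\end{proof}

\begin{Rem}
For $h\leq h'$ the count also gives an explicit injection from the words of length $k$ containing $b'$ to those containing $b$. Given $d$, factor $db=u'ur$ as in Lemma \ref{count} with the patterns exchanged, and send $d$ to the first $k$ letters of $uu'r$. If $|uu'|\leq k$, this sends $u'ux$ to $uu'x$. If $|uu'|=k+i$ with $i\geq1$, then $h_i=1$ and hence $h'_i=1$, so the only word belonging to $(u,u')$ in the count for $P'_k$ goes to the only word belonging to it in the count for $P_k$. The image therefore determines $(u,u')$ and then $d$. For $h=h'$ the map is a bijection.

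For earlier bijective arguments in the case $h=h'$, see Carrigan, Hollars and Rowland \cite{CHR}, who assume that the bifices agree as words, and Basdevant, H\'enard, Maurel-Segala and Singh \cite{BHMS}, who show that Litt's game is then fair.
\end{Rem}

\section{Summary of notation}

The symbols used in the proof are collected below. The symbols $h'$, $P'_k$ and $u'$ have the same meaning for $b'$ as their unprimed versions have for $b$.

\begin{center}
\begin{tabular}{|c|l|} \hline
$L$ & number of letters \\ \hline
$b,\ b'$ & the two patterns, both of length $n$ \\ \hline
$h$ & bifix indicator of $b$, supplemented by $h_n=1$ \\ \hline
$d$ & a word of length $k$ \\ \hline
$P_k$ & proportion of the words $d$ that contain $b$ \\ \hline
$u$ & a $b$-block \\ \hline
$N_m$ & number of pairs $(u,u')$ of total length $m$ \\ \hline
$k_0$ & for $h<h'$, the least $k$ with $P_k>P'_k$ \\ \hline
\end{tabular}
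\end{center}

\begin{thebibliography}{10}

\bibitem{BHMS}
A.-L. Basdevant, O. H\'enard, \'E. Maurel-Segala and A. Singh.
On cases where Litt's game is fair.
\emph{C. R. Math.} 363 (2025), 977--984.

\bibitem{CCM}
I. Cakir, O. Chryssaphinou and M. M{\aa}nsson.
On a conjecture by Eriksson concerning overlap in strings.
\emph{Combin. Probab. Comput.} 8 (1999), 429--440.

\bibitem{CHR}
J. Carrigan, I. Hollars and E. Rowland.
A natural bijection for contiguous pattern avoidance in words.
\emph{Discrete Math.} 347 (2024).

\bibitem{CMRW}
N. Chandgotia, B. Marcus, J. Richey and C. Wu.
Shifts of finite type obtained by forbidding a single pattern.
arXiv:2409.09024, 2024.

\bibitem{Eri}
K. Eriksson.
Autocorrelation and the enumeration of strings avoiding a fixed string.
\emph{Combin. Probab. Comput.} 6 (1997), 45--48.

\bibitem{GO}
L. J. Guibas and A. M. Odlyzko.
String overlaps, pattern matching, and nontransitive games.
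\emph{J. Combin. Theory Ser. A} 30 (1981), 183--208.

\bibitem{Las}
V. Laschos.
Finite-horizon win probabilities in Litt's game.
arXiv:2612.29309, 2026.

\bibitem{Man}
M. M{\aa}nsson.
Pattern avoidance and overlap in strings.
\emph{Combin. Probab. Comput.} 11 (2002), 393--402.

\bibitem{Nie}
P. T. Nielsen.
On the expected duration of a search for a fixed pattern in random data.
\emph{IEEE Trans. Inform. Theory} 19 (1973), 702--704.

\bibitem{Sch}
A. Schreiber.
The probability of finding a fixed pattern in random data depends monotonically on the bifix indicator.
arXiv:1207.6991, 2012.

\end{thebibliography}

\end{document}
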